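\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\reff}{r_{\rm eff}}

\title{Optimizing Expected Shortfall under a convex regularizer -- the mapping beyond elliptical returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papp, Kondor and Caccioli found by the replica method that, for independent Gaussian returns, the optimization of Expected Shortfall (ES) under an $\ell_1$ regularizer maps onto an unregularized problem with fewer assets. We prove that the relation behind this mapping requires neither elliptical returns nor the $\ell_1$ form of the penalty. We consider $N$ assets and $T$ i.i.d.\ observations, with $N/T$ tending to a positive constant. The covariance matrix is any invertible one, the squared volatility is uniformly integrable, and the return law is regular under shifts. Every convex regularizer is allowed, provided the variance of the optimum stays within a constant factor of the minimal variance. If quadratic forms of the whitened returns concentrate up to a common volatility, then the in-sample losses are an explicit distortion of the out-of-sample losses. The distortion is linked to the number of scenarios lying exactly at the Value at Risk, which for $\ell_1$ is, to within one, the number of surviving assets. Conversely, if the distortion holds scenario by scenario for every convex regularizer, then the quadratic forms must concentrate. At constant volatility, the in-sample ES follows from the true loss distribution of the selected portfolio, Gaussian or not, by an equal-area construction. For independent fat-tailed assets of comparable volatility we recover the two replica equations that carry the mapping. The overall scale of the loss, which depends on the regularizer, is not computed.
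\end{abstract}

\section{Introduction}

Expected Shortfall at confidence level $\alpha$ is the mean of the worst fraction $1-\alpha$ of the losses of a portfolio. It is coherent in the sense of \cite{ADEH} and, unlike the variance, it responds to the shape of the tail. When it is minimized over $N$ assets on a sample of length $T$, the optimizer fits the noise in the tail of that sample. The in-sample ES then understates the risk, and above a critical value of $r=N/T$ there is no minimum at all \cite{KPN,CKM,CKP}.

Papp, Kondor and Caccioli \cite{PKC} studied this problem under an $\ell_1$ regularizer, including the ban on short selling. Their replica calculation for independent Gaussian returns revealed an unexpected structure. If the regularizer eliminates a fraction $n_0$ of the assets, the solution is a rescaled copy of the unregularized solution at the ratio
\[
\reff=(1-n_0)r .
\]
The rescaling multiplies the true standard deviation $\sqrt{q_0}$ of the portfolio, its in-sample Value at Risk (VaR) $\epsilon$ and a susceptibility $\Delta$ by a common factor. Thus $\epsilon/\sqrt{q_0}$ and $\Delta/\sqrt{q_0}$ behave as if the surviving assets had been named in advance, although they were chosen by looking at the data.

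For Gaussian returns, and more generally for elliptical ones, the losses of all portfolios have the same shape, and minimizing the true ES is a mean--variance problem. The reason for using ES lies outside this class. There the whitened returns have no rotational symmetry, and different portfolios have different tails. The purpose of this paper is to find what the mapping says in such markets, and when it holds.

We work with i.i.d.\ observations under two regularity conditions, (A1) and (A2) below, and on the event that the variance of the optimum is at most a constant times the minimal variance. The conditions allow power-law tails with any exponent above two, skewness, arbitrary correlations and non-Gaussian factors. In this setting we prove the following.

Suppose that quadratic forms of the whitened returns concentrate, up to a common volatility. Then every convex regularizer distorts the losses in the same way (Theorem~\ref{main}). Losses below the in-sample VaR are left alone, a band above it is collapsed onto it, and larger losses are lowered by the width of the band. The band has probability $\reff$. At constant volatility this determines the in-sample ES from $\reff$ and the true loss distribution of the selected portfolio, with no other reference to the regularizer or the market (Corollary~\ref{maxwell}). The concentration condition is also necessary for the scenario-by-scenario form of this statement to hold for all regularizers (Theorem~\ref{converse}).

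Relations between in-sample and leave-one-out residuals have a long history in regression. They were derived heuristically in \cite{EBBLY}, and proved in \cite{EK} for smooth losses, a ridge penalty and non-Gaussian designs with a random scale. For Gaussian designs, comparison inequalities cover general convex problems \cite{TAH}. Bellec \cite{Bel} proves a leave-one-out relation for Gaussian designs, smooth losses and strongly convex penalties, and continues this study in \cite{Bel2}. Approximate formulas for nonsmooth problems were proposed in \cite{WZMLM}. The closest work is that of Zhang, Louart, Tiomoko and Liao \cite{ZLTL}. They treat dependent non-Gaussian features satisfying a Poincar\'e inequality, which forces exponential tails, with a smooth loss and either the Lasso or a strongly convex penalty. They determine the overall scale, which we do not, but leave the statistics of the support open. Finally, scenario optimization relates the number of active scenarios to the probability of exceeding a data-determined threshold, for arbitrary distributions \cite{ACCDR}. It does not describe the losses beyond the VaR.

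Under $\ell_1$ our problem is a linear program, with no curvature in either the loss or the penalty, and the mapping concerns an exact count. We start from a problem perturbed by a small quadratic term and a Gaussian field, a device also used in \cite{ZLTL}. The main steps are then to show that the response to one scenario is linear as soon as quadratic forms concentrate, to remove the perturbation without any assumption on the regularizer beyond convexity, and to recover the exact count from the budget constraint. The observation that an inactive scenario can be deleted, which we use repeatedly, is standard in scenario optimization.

\section{Method and preliminaries}

Let $x_1,\dots,x_T$ be independent copies of a vector of losses $x\in\R^N$ with invertible covariance matrix $\Sigma$. We fix $\alpha\in(0,1)$, put $\beta=1-\alpha$, and let $N,T\to\infty$ with $N/T\to r\in(0,\infty)$. A \emph{regularizer} is a deterministic, lower semicontinuous convex function $R:\R^N\to(-\infty,\infty]$ that is finite for at least one portfolio. Hard constraints are thus included. Both $R$ and the law of $x$ may depend on $N$. Following \cite{RU}, we minimize over $w$ and $\epsilon$ the cost
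\begin{equation}\label{cost}
\beta T\epsilon+\sum_{t=1}^T(x_t^\top w-\epsilon)_+ +R(w),\qquad \sum_i w_i=N .
\end{equation}
If there are several minimizers, we select the one with the least $|w|^2+\epsilon^2$. A mean $\mu$ can be removed from $x$ by shifting $\epsilon$ and adding $\beta T\mu^\top w$ to $R$, so we take $\E x=0$.

At the optimum we write
\[
y_t=x_t^\top w,\qquad \ES_{in}=\epsilon+\frac1{\beta T}\sum_t(y_t-\epsilon)_+,\qquad k=\#\{t:y_t=\epsilon\},\qquad \reff=\frac kT .
\]
Note that $\ES_{in}$ does not include the penalty. A superscript $(t)$ refers to the problem in which term $t$ of the sum is deleted and nothing else is changed. The leave-one-out loss is $\tilde y_t=x_t^\top w^{(t)}$; we set it to zero if that problem has no minimizer.

We choose the unit of loss so that the minimal true variance on the budget plane is one. Then $q_0=w^\top\Sigma w\ge1$ is the quantity called $\tilde q_0$ in \cite{PKC}. In the whitened variables $\xi=\Sigma^{-1/2}x$ and $v=\Sigma^{1/2}w$, we have $q_0=|v|^2$, and the budget constraint reads $e^\top v=1$ for a unit vector $e$. Decompose
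\[
\xi=b\,e+\xi^\perp,\qquad b=e^\top\xi,\qquad s=|\xi^\perp|^2/N .
\]
Here $b$ is the loss of the minimum variance portfolio, and $s$ is the squared cross-sectional volatility of the scenario. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] The variables $s$ are uniformly integrable as $N$ varies.
\item[(A2)] For every $c\in\R^N$, the relative entropy of the law of $\xi+c$ with respect to that of $\xi$ is at most $C_0|c|^2$, where $C_0$ does not depend on $N$.
\end{itemize}
The condition that decides whether the mapping holds is
\begin{equation}\tag{Q}\label{Q}
\sup_{A=A^\top,\ \|A\|\le1}\ \frac1N\,\E\,\bigl|\xi^\top A\xi-s\tr A\bigr|\longrightarrow0 .
\end{equation}
When $s\to1$, this is the concentration of quadratic forms familiar from the Marchenko--Pastur theorem \cite{BZ,Yas}.

As an example, let $x=\sigma B\zeta$, where $B$ is any $N\times n$ matrix of rank $N$ and $n=O(N)$. Let the components of $\zeta$ be independent and standardized, with laws from a fixed finite list of densities $e^{-V}$ with bounded $V''$. Student laws with more than two degrees of freedom qualify. Let $\sigma$ be an independent scalar with a fixed law, $\E\sigma^2=1$ and $\E\sigma^{-2}<\infty$. Then $\xi=\sigma O\zeta$ with $OO^\top=I$. Condition (A2) follows by conditioning on $\sigma$ and shifting $\zeta$ by $O^\top c/\sigma$. In $\zeta^\top A\zeta-\tr A$, the off-diagonal part has variance at most $2n$, and the diagonal part is $o(n)$ in mean by truncation. This gives $\E|s-\sigma^2|\to0$, (A1) and \eqref{Q}. The loss of the optimal portfolio in this example need not be close to Gaussian, even conditionally on $\sigma$.

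From now on we write $\theta=(v,\epsilon)$ and $a=(\xi,-1)$, so that $a^\top\theta=x^\top w-\epsilon$ and $\E(a^\top\theta)^2=|\theta|^2$. Condition (A2) will be used through the following lemma.

\begin{lemma}\label{shift}
The law of $\xi$ has a density, and the following bounds hold uniformly in $N\ge2$.
\begin{itemize}
\item[(i)] Let $n$ be a unit vector and $\phi$ a measurable function of the component of $\xi$ orthogonal to $n$. Then $\Pb(|n^\top\xi-\phi|\le\eta)\le C\sqrt\eta$. Also $\Pb(s\le\eta)\le C\eta^{1/4}$. The constant $C$ depends only on $C_0$.
\item[(ii)] If $\Pb(\xi+c\in E)\ge p$, then $\Pb(\xi\in E)\ge\exp\{-(C_0|c|^2+\log2)/p\}$.
\item[(iii)] Let $\theta,\theta'$ satisfy the budget constraint and have norm at most $\rho$. For every interval $I$ of positive length, $\Pb(a^\top\theta\in I)\ge c(I,\rho)>0$. If $|v-v'|\ge\eta$, then
\[
\Pb(a^\top\theta<-1,\ a^\top\theta'>1)\ge c(\eta,\rho)>0 .
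\]
\end{itemize}
\end{lemma}

\begin{proof}
By Pinsker's inequality, a shift by $c$ changes any probability by at most $C|c|$. If $E$ is Lebesgue null, then $\Pb(\xi+c\in E)=0$ for almost all $c$, hence for all $c$. So there is a density.

(i) Let $E$ be the set in question. Its translates by $3j\eta n$, $0\le j<m$, are disjoint, and each has probability at least $\Pb(E)-Cm\eta$. Therefore $\Pb(E)\le1/m+Cm\eta$, and we take $m=\lceil\eta^{-1/2}\rceil$. If $s\le\eta$, at least half of the $N-1$ coordinates of $\xi^\perp$ have modulus at most $2\sqrt\eta$. The second bound follows from the first by Markov's inequality.

(ii) Relative entropy decreases when we keep only the indicator of $E$. Hence $p\log(1/\Pb(\xi\in E))\le C_0|c|^2+\log2$.

(iii) By Chebyshev's inequality, $|a^\top\theta|\le2\rho$ with probability at least $3/4$. So some translate of $I$ by a bounded amount has probability bounded below. Shift along $e$ and apply (ii). For the second claim, $|a^\top\theta|$ and $|a^\top\theta'|$ are both at most $2\rho$ with probability at least $1/2$. Put
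\[
m=2\rho+2,\qquad c_1=2m\frac{v'-v}{|v'-v|^2},\qquad c=c_1-(m+c_1^\top v)e .
\]
Then $c^\top v=-m$, $c^\top v'=m$, and $|c|$ is bounded in terms of $\eta$ and $\rho$. Apply (ii) again.
\end{proof}

The next lemma identifies our $\reff$ with that of \cite{PKC}. By an $\ell_1$ regularizer we mean $R(w)=\sum_i[\eta^+(w_i)_++\eta^-(w_i)_-]$ with $0\le\eta^+<\infty$ and $0\le\eta^-\le\infty$. The value $\eta^-=\infty$ bans short selling.

\begin{lemma}\label{count}
Let $N_0=n_0N$ be the number of zero weights. Almost surely $k\le N-N_0$. For an $\ell_1$ regularizer also $k\ge N-N_0-1$, and for $R=0$ also $k\ge N-1$.
\end{lemma}

\begin{proof}
Let $J$ be the support of $w$, and let $x_{t,J}$ be the restriction of $x_t$ to $J$. The $k$ vectors $x_{t,J}$ with $y_t=\epsilon$ lie in an affine hyperplane of $\R^J$. Since they have a joint density, $k\le|J|$.

For $\ell_1$, optimality gives multipliers $u_t\in[0,1]$, equal to $0$ if $y_t<\epsilon$ and to $1$ if $y_t>\epsilon$, such that
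\[
\sum_tu_t=\beta T,\qquad \sum_tu_tx_{t,J}+c_J=\lambda\mathbf 1_J .
\]
Here $c_J$ is one of finitely many deterministic vectors. Choose $t$ with $u_t>0$. Then $x_{t,J}$ lies in one of finitely many affine subspaces of dimension at most $k+1$ that are determined by the other scenarios. This has probability zero unless $k+1\ge|J|$. For $R=0$ the same argument applies with all $N$ coordinates.
\end{proof}

It will be convenient to work on a compact set. Symmetrization and contraction \cite{BLM} give
\begin{equation}\label{Lambda}
\Lambda:=\sup_{|v|\le1}\frac1T\sum_t|\xi_t^\top v|,\qquad \E\Lambda\le1+2\sqrt{N/T}.
\end{equation}
Fix $M\ge1$. The variable $\sup_{|v|\le2M}T^{-1}\sum_t\min(1,|\xi_t^\top v|/M')$ has mean at most $2M\E\Lambda/M'$, and it concentrates by the bounded differences inequality. So for a large constant $M'$, with probability tending to one,
\begin{equation}\label{interior}
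\#\{t:|\xi_t^\top v|\ge M'\}\le\tfrac12\min(\alpha,\beta)T\qquad\text{for all }|v|\le2M .
\end{equation}
The \emph{restricted problem} is \eqref{cost} on the set
\[
\K=\{\theta:\ e^\top v=1,\ |v|\le2M,\ |\epsilon|\le M'\},
\]
whose points have norm at most $\rho=(4M^2+M'^2)^{1/2}$. We write its cost as $\sum_t(a_t^\top\theta)_++\mathcal R(\theta)$, where $\mathcal R$ collects $\beta T\epsilon$, $R$ and the constraint $\theta\in\K$. We may assume that $\mathcal R$ is finite somewhere, since otherwise the event studied below is empty.

On \eqref{interior}, the slope of \eqref{cost} in $\epsilon$ is at least $\beta T/2$ for $\epsilon\ge M'$ and at most $-\alpha T/2$ for $\epsilon\le-M'$, whenever $|v|\le 2M$. The bound on $\epsilon$ is then inactive, also after deleting a scenario.

\begin{lemma}\label{delete}
In the restricted problem put $z_t=a_t^\top\theta$ and $h_t=a_t^\top\theta^{(t)}$. If $h_t\le0$ or $z_t<0$, then $\theta=\theta^{(t)}$. Always $|z_t|\le|h_t|$. Moreover,
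\begin{equation}\label{nearties}
\Pb(0<|z_t|\le\eta)\le C\sqrt\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be the cost without term $t$. If $h_t\le0$, the full cost is at least $G$, with equality at $\theta^{(t)}$. Its minimizers then include $\theta^{(t)}$ and all minimize $G$, so $\theta=\theta^{(t)}$. If $z_t<0$, the two costs agree near $\theta$, and convexity gives the same conclusion. In general $G(\theta)+(z_t)_+\le G(\theta^{(t)})+(h_t)_+$, so $(z_t)_+\le(h_t)_+$.

If $z_t>0$, the full cost agrees near $\theta$ with the function $G+a_t^\top(\cdot)$, so $\theta$ is the selected minimizer of that function. By the budget constraint, $a_t^\top\theta=b_t+(\xi_t^\perp)^\top v-\epsilon$. Thus $b_t$ enters that function as an additive constant and does not affect its minimizer. It follows that a nonzero $z_t$ equals $b_t-\phi_+$ or $b_t-\phi_-$, where $\phi_\pm$ depend only on $\xi_t^\perp$ and the other scenarios. Now apply Lemma~\ref{shift}(i).
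\end{proof}

\section{Results}

We state the general results first and specialize them afterwards. For $d\ge0$ define
\[
S_d(h)=\begin{cases}h,&h<0,\\0,&0\le h\le d,\\h-d,&h>d,\end{cases}\qquad\qquad U_d(h)=\min(1,h_+/d),
\]
with $U_0(h)=\mathbf 1\{h>0\}$. Let $L=x^\top w$ be the loss of the optimal portfolio in a fresh scenario, whose squared volatility is $s$. The symbols $\E_x$ and $\Pb_x$ average over this scenario only. Let $\Omega_M$ be the event that \eqref{cost} has a minimizer and $\sqrt{q_0}\le M$. We say that $Y=o(1)$ on $\Omega_M$ if $\Pb(\Omega_M,\ |Y|>\eta)\to0$ for every $\eta>0$.

\begin{theorem}\label{main}
Assume (A1), (A2) and \eqref{Q}. For every $M$ and every sequence of regularizers there is a random $\Delta\ge0$, bounded by a constant, such that on $\Omega_M$
\begin{equation}\label{pointwise}
\frac1T\sum_t\min\Bigl\{1,\ \bigl|y_t-\epsilon-S_{\Delta s_t}(\tilde y_t-\epsilon)\bigr|\Bigr\}=o(1).
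\end{equation}
On the same event, the bounded Lipschitz distance between the empirical law of the pairs $(\tilde y_t,s_t)$ and the law of $(L,s)$ under $\Pb_x$ is $o(1)$, and
\begin{align}
\reff&=\Pb_x(\epsilon\le L\le\epsilon+\Delta s)+o(1),\label{E1}\\
1-\alpha&=\E_x\,U_{\Delta s}(L-\epsilon)+o(1),\label{E2}\\
\ES_{in}&=\epsilon+\frac1{1-\alpha}\,\E_x(L-\epsilon-\Delta s)_+ +o(1).\label{E3}
\end{align}
\end{theorem}

\begin{theorem}\label{converse}
Assume (A1) and (A2). Suppose that for every $M$ and every sequence of regularizers, \eqref{pointwise} holds on $\Omega_M$ for some random $\Delta\ge0$. Then \eqref{Q} holds.
\end{theorem}

The regularizer does not appear in \eqref{E1}--\eqref{E3}. By Lemma~\ref{count}, the left side of \eqref{E1} is asymptotically $r$ without regularization and $(1-n_0)r$ under $\ell_1$. This is the general form of the mapping.

Theorem~\ref{main} is proved in the next three subsections, where we assume \eqref{Q}. Until the last step we work with the restricted problem.

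\subsection{The response to one scenario}

Let $g$ be an independent standard Gaussian vector in $\R^{N+1}$. For $0<\delta\le\min\{1,\beta/(4M')\}$ we add to the cost the \emph{probe}
\[
\Pi(\theta)=\frac{\delta T}2|\theta|^2-\kappa\,g^\top\theta,\qquad\kappa=\delta\sqrt T .
\]
Primes denote quantities of the probed problem. The deterministic statements of Lemma~\ref{delete} apply to it as well. Optimality gives multipliers $u'_t\in[0,1]$, equal to $0$ if $z'_t<0$ and to $1$ if $z'_t>0$, such that
\begin{equation}\label{lagr}
\theta'\ \text{ minimizes }\ \sum_tu'_t\,a_t^\top\theta+\mathcal R(\theta)+\Pi(\theta).
\end{equation}
We take the multiplier vector of least norm, so that the scenarios remain exchangeable. The susceptibility is defined by
\[
\Delta=(g^\top\theta'/\kappa)_+ .
\]

\begin{proposition}\label{probe}
Fix $\delta$ and let $N\to\infty$.
\begin{itemize}
\item[(a)] The error $\omega_t:=h'_t-z'_t-\Delta s_tu'_t$ tends to zero in probability.
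\item[(b)] The bounded Lipschitz distance between the empirical law of $(h'_t,s_t)$ and the law of $(a^\top\theta',s)$ under $\Pb_x$ tends to zero in probability.
\item[(c)] With probability tending to one, $\Delta\le\Delta_*$, where the constant $\Delta_*$ does not depend on $\delta$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $t=1$ and drop this index. Let $G$ be the probed cost without scenario $1$ and without the term $-\kappa g^\top\theta$. It is $\delta T$-strongly convex. The minimizer $\Theta(p)$ of $G(\theta)-p^\top\theta$ is the gradient of the convex conjugate of $G$. Hence $|\Theta|\le\rho$, the map $\Theta$ is $1/(\delta T)$-Lipschitz, and its Jacobian $H$ exists almost everywhere and is symmetric with $0\preceq H\preceq I/(\delta T)$. We have
\[
\theta'^{(1)}=\Theta(\kappa g),\qquad\theta'=\Theta(\kappa g-u'a).
\]
Therefore, almost surely,
\begin{equation}\label{integral}
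|\theta'-\theta'^{(1)}|\le\frac{|a|}{\delta T},\qquad h'-z'=\int_0^{u'}a^\top H(\kappa g-\tau a)\,a\,d\tau .
\end{equation}

Consider the function
\[
W(\gamma)=a^\top H(\kappa\gamma)a-s\,\gamma^\top\Theta(\kappa\gamma)/\kappa .
\]
We first show that $W(g)\to0$ in probability. The matrix $H(\kappa g)$ is independent of $a$, so \eqref{Q} gives $a^\top H(\kappa g)a-s\tr H(\kappa g)\to0$. The last coordinate of $a$ contributes only $O_P(T^{-1/2})$ here. The second order Stein identity \cite{BelZ} states that
\[
\E\bigl(g^\top f(g)-\operatorname{div}f(g)\bigr)^2=\E|f(g)|^2+\E\tr\bigl[(\nabla f(g))^2\bigr]
\]
for Lipschitz $f$. With $f(g)=\Theta(\kappa g)$ it yields
\begin{equation}\label{stein}
\E\bigl(g^\top\Theta(\kappa g)/\kappa-\tr H(\kappa g)\bigr)^2\le\frac{\rho^2+(N+1)/T}{\kappa^2}\to0 .
\end{equation}
This proves $W(g)\to0$.

Next we move along the segment in \eqref{integral}. Given the data, the law of $g-\tau a/\kappa$ has a density with respect to that of $g$, with second moment $\exp(\tau^2|a|^2/\kappa^2)$. By the Cauchy--Schwarz inequality, for $0\le\tau\le1$ and any $K$,
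\[
\Pb\bigl(|W(g-\tau a/\kappa)|>\eta,\ |a|\le K\kappa\bigr)\le e^{K^2/2}\,\Pb(|W(g)|>\eta)^{1/2}.
\]
Since $|a|/\kappa$ is tight, $W(g-\tau a/\kappa)\to0$ in probability, uniformly in $\tau$. Also
\[
\bigl|(g-\tau a/\kappa)^\top\Theta(\kappa g-\tau a)-g^\top\theta'\bigr|/\kappa\le\frac{|g||a|}{\kappa\delta T}+\frac{\rho|a|}{\kappa^2}=O_P(T^{-1/2}).
\]
At $\tau=0$, this and \eqref{stein} show that the negative part of $g^\top\theta'/\kappa$ tends to zero. Consequently $a^\top H(\kappa g-\tau a)a-\Delta s\to0$ in probability, uniformly in $\tau$. Its modulus is bounded by the tight variable $|a|^2/(\delta T)+s\rho|g|/\kappa$, so the integral of its modulus over $[0,1]$ also tends to zero. Together with \eqref{integral}, this proves (a).

(b) Let $\psi$ be bounded and Lipschitz. The function $\bar\psi(\theta)=\E_x\psi(a^\top\theta,s)$ is Lipschitz uniformly in $N$. Put $Y_t=\psi(h'_t,s_t)-\bar\psi(\theta'^{(t)})$. Let $\hat Y_1$ be $Y_1$ computed with scenario $2$ deleted as well. The first bound in \eqref{integral} applies to this further deletion, and $a_1$ is independent of both solutions. Hence $\E|Y_1-\hat Y_1|\le C\,\E|a_2|/(\delta T)\to0$.

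Now $\hat Y_1$ does not involve scenario $2$, and $Y_2$ has mean zero given everything except that scenario. So $\E\hat Y_1Y_2=0$, whence $\E Y_1Y_2\to0$ and $T^{-1}\sum_tY_t\to0$ in mean square. By \eqref{integral} we may replace $\bar\psi(\theta'^{(t)})$ by $\bar\psi(\theta')$. Since $\E(h_t'^2+s_t)\le\rho^2+1$, the laws are tight, and finitely many test functions control the distance to any given accuracy.

(c) With probability tending to one the bound on $\epsilon'$ is inactive. This follows from \eqref{interior}, because the quadratic term pushes inward and the field changes the slope only by $O_P(\sqrt T)$. Stationarity in $\epsilon$ then reads
\begin{equation}\label{mass}
\frac1T\sum_tu'_t=\beta+\delta\epsilon'-\frac{\kappa g_{N+1}}T .
\end{equation}
With probability tending to one the right side is at least $\beta/2$, so at least $\beta T/4$ scenarios have $u'_t\ge\beta/4$. By (b), Chebyshev's inequality and Lemma~\ref{shift}(i), there is a $K$ independent of $\delta$ such that at most $\beta T/8$ scenarios have $|h'_t|>K$ or $s_t<1/K$. By (a), only $o(T)$ have $|\omega_t|>1$. Some scenario belongs to the first group and to neither of the others. It has $z'_t\ge0$, so $\Delta\beta/(4K)\le K+1$.
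\end{proof}

The identity $z'_t+\Delta s_tu'_t=h'_t-\omega_t$ and the sign conditions on $u'_t$ give
\begin{equation}\label{solved}
z'_t=S_{\Delta s_t}(h'_t-\omega_t),\qquad u'_t=U_{\Delta s_t}(h'_t-\omega_t),
\end{equation}
the second whenever $h'_t\ne\omega_t$.

\subsection{Removing the probe}

The probe changes the cost by $O(\delta T)$. Without curvature, this alone does not keep the two solutions close. We show that they are close because otherwise they would disagree on many scenarios, and by Proposition~\ref{probe}(c) each disagreement has a definite cost.

Write $Y\approx0$ if $\lim_{\delta\to0}\limsup_{N}\Pb(|Y|>\eta)=0$ for every $\eta>0$. Constants below do not depend on $\delta$.

\begin{proposition}\label{stable}
We have $|\theta-\theta'|\approx0$ and $|v^{(t)}-v'^{(t)}|\approx0$.
\end{proposition}

\begin{proof}
By \eqref{lagr}, the identity $u'_tz'_t=(z'_t)_+$ and the optimality of $\theta$,
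\[
\sum_tu'_tz_t+\mathcal R(\theta)+\Pi(\theta)\ \ge\ \sum_t(z'_t)_++\mathcal R(\theta')+\Pi(\theta')\ \ge\ \sum_t(z_t)_++\mathcal R(\theta)+\Pi(\theta').
\]
Since $\E\sup_\K|\Pi|\le C\delta T$, it follows that
\begin{equation}\label{gap}
\E\,\frac1T\sum_t\bigl[(z_t)_+-u'_tz_t\bigr]\le C\delta .
\end{equation}
All terms of this sum are nonnegative and have the same expectation.

Consider the event $E=\{h_1<-1,\ h'_1>1\}$. On it, $z_1=h_1<-1$ by Lemma~\ref{delete}. If also $s_1\le\delta^{-1/2}$, $|\omega_1|\le1/2$ and $\Delta\le\Delta_*$, then \eqref{solved} gives $u'_1\ge c\sqrt\delta$. The first term in \eqref{gap} is then at least $c\sqrt\delta$. As $\Pb(s_1>\delta^{-1/2})\le\sqrt\delta$, we obtain
\[
\limsup_N\Pb(E)\le C\sqrt\delta .
\]
On the other hand, $a_1$ is independent of $\theta^{(1)}$ and $\theta'^{(1)}$. Lemma~\ref{shift}(iii) therefore gives
\[
\Pb(E)\ge c(\eta,\rho)\,\Pb\bigl(|v^{(1)}-v'^{(1)}|\ge\eta\bigr).
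\]
This proves $|v^{(1)}-v'^{(1)}|\approx0$. Everything so far also holds with $T+1$ terms in the sum and all coefficients unchanged. Deleting the extra term, we get $|v-v'|\approx0$.

It remains to treat $d=\epsilon'-\epsilon$. By \eqref{Lambda}, $T^{-1}\sum_t|z_t-z'_t-d|\le\Lambda|v-v'|\approx0$. Hence \eqref{gap} implies
\begin{equation}\label{gap2}
\frac1T\sum_t\bigl[(z'_t+d)_+-u'_t(z'_t+d)\bigr]\approx0 .
\end{equation}
If $d\ge\eta$, each scenario with $-\eta/2<h'_t<0$ has $z'_t=h'_t$ and $u'_t=0$, and contributes at least $\eta/2$ to the sum. If $d\le-\eta$ and $\Delta\le\Delta_*$, consider the scenarios with $\eta/4<h'_t<\eta/2$, $s_t\le K$ and $|\omega_t|\le\eta/8$. They have $z'_t\le\eta/2$, and each contributes at least $(\eta/2)\min\{1,\eta/(8\Delta_*K)\}$. By Proposition~\ref{probe} and Lemma~\ref{shift}(iii), for $K$ large enough both groups contain a fraction of the sample that is bounded below independently of $\delta$, with probability tending to one. So \eqref{gap2} forces $d\approx0$.
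\end{proof}

\subsection{Mapping for a generic convex regularizer}

\begin{proof}[Proof of Theorem~\ref{main}]
Recall that $z_t=y_t-\epsilon$. By Proposition~\ref{stable} and \eqref{Lambda},
\begin{equation}\label{zclose}
\frac1T\sum_t|z_t-z'_t|\approx0 .
\end{equation}
Since $\xi_t$ is independent of $v^{(t)}-v'^{(t)}$, Proposition~\ref{stable} and \eqref{integral} also give
\[
\tilde y_t-\epsilon-h'_t=\xi_t^\top(v^{(t)}-v'^{(t)})+(\epsilon'^{(t)}-\epsilon)\approx0 .
\]
The map $S_d$ is $1$-Lipschitz, so \eqref{solved} yields \eqref{pointwise}, with an error that is $\approx0$. The statement about the pairs $(\tilde y_t,s_t)$ follows in the same sense from Proposition~\ref{probe}(b).

Let $\nu$ be the law of $S_{\Delta s}(L-\epsilon)$ under $\Pb_x$. For $\Delta\le\Delta_*$ the maps $(h,s)\mapsto S_{\Delta s}(h)$ are uniformly Lipschitz. So the bounded Lipschitz distance between $\nu$ and the empirical law of the $z_t$, or of the $z'_t$, is $\approx0$. The second moments of $z'_t$ and of $\nu$ are at most $\rho^2$, which allows us to use the test function $z_+$. With \eqref{zclose}, this gives \eqref{E3}.

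For \eqref{E1} we compare the atoms at zero. That of the empirical law of the $z_t$ is $k/T$, and that of $\nu$ is $\Pb_x(\epsilon\le L\le\epsilon+\Delta s)$. By \eqref{nearties}, the empirical law gives expected mass at most $C\sqrt\eta$ to the set $0<|z|\le\eta$. The same bound holds for $\nu$ by Lemma~\ref{shift}(i), because $L=b+(\xi^\perp)^\top v$ and $s$ depends only on $\xi^\perp$. Testing against $(1-|z|/\eta)_+$ and then letting $\eta\to0$ gives \eqref{E1}.

For \eqref{E2}, note that $|U_d(h)-U_d(\bar h)|\le|h-\bar h|/|h|$ for all $d\ge0$ and $h\ne0$. Since $\Pb(|h'_t|\le\eta)\le C\sqrt\eta$, \eqref{solved} shows that $u'_t-U_{\Delta s_t}(h'_t)\to0$ in probability. The functions $(h,s)\mapsto U_{\Delta s}(h)$ are Lipschitz on $\{|h|\ge\eta,\ s\ge\eta\}$, uniformly in $\Delta$. The complement has small probability by Lemma~\ref{shift}(i). Propositions~\ref{probe}(b) and \ref{stable} therefore turn \eqref{mass} into \eqref{E2}.

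Now let $\delta$ tend to zero sufficiently slowly with $N$, and replace $\Delta$ by $\min(\Delta,\Delta_*)$. All the errors then tend to zero in probability.

Finally we remove the restriction. On $\Omega_M$ and \eqref{interior}, the solution of \eqref{cost} lies in $\K$ and is the restricted solution. By Proposition~\ref{stable} and \eqref{integral}, the restricted solutions satisfy $|v^{(t)}-v|\to0$ in probability. So on $\Omega_M$, for all but $o(T)$ scenarios, neither of the two added bounds is active at $\theta^{(t)}$. By convexity these $\theta^{(t)}$ are the unrestricted leave-one-out solutions.
\end{proof}

\subsection{Necessity of the concentration condition}

A strong ridge penalty on a subspace makes the response to a scenario nearly proportional to the squared length of its projection. The relation \eqref{pointwise} then forces this squared length to be proportional to $s$.

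\begin{proof}[Proof of Theorem~\ref{converse}]
The hypothesis holds for all sequences of regularizers, hence uniformly in $R$. It therefore also holds for random regularizers independent of the sample. Let $P$ be the orthogonal projection onto a subspace $V\subset e^\perp$, which may depend on $N$. Let $g$ be standard Gaussian in $V$ and $p=g/\sqrt T$. For $\gamma\ge1$ take
\[
R=\frac{\gamma T}2|v-e-p|^2\quad\text{for }v\in e+V,\qquad R=\infty\quad\text{otherwise}.
\]
After minimization over $\epsilon$, the rest of the cost is convex and $\Lambda T$-Lipschitz in $v$. So the minimizer exists and
\begin{equation}\label{nearp}
|v-e-p|\le\Lambda/\gamma .
\end{equation}
Also $|\epsilon|\le\Lambda|v|/\min(\alpha,\beta)$, because $\epsilon$ is an $\alpha$-quantile of the $y_t$. Thus $q_0$ and $\epsilon$ are tight, uniformly in $\gamma$, and \eqref{pointwise} holds without restriction to $\Omega_M$. In this proof, \emph{negligible} means tending to zero in probability as $N\to\infty$ and then $\gamma\to\infty$.

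We first compute the response. Delete scenario $1$ and replace $\beta T$ by $\beta T-1$. Write the resulting optimal $v$, as a function of $p$, in the form $e+p-\phi(p)$. By the standard properties of proximal maps, $\phi:V\to V$ is the gradient of a convex function, with $0\preceq\nabla\phi\preceq I$ and $|\phi|\le\Lambda/\gamma$. The map $\phi$ does not depend on $\xi_1$ or $g$.

Put $\zeta=P\xi_1$. If $y_1>\epsilon$, scenario $1$ acts as a linear term, so the full solution is obtained by replacing $p$ with $p-\zeta/(\gamma T)$. The leave-one-out cost differs from the cost defining $\phi$ only by the term $\epsilon$, and the optimal $\epsilon$ is tight in both problems. Strong convexity in $v$ therefore gives $|v^{(1)}-e-p+\phi(p)|^2=O_P(1/T)$. This difference is independent of $\xi_1$. Consequently, on $\{y_1>\epsilon\}$,
\[
\gamma(\tilde y_1-y_1)=\frac{|\zeta|^2}T-\Gamma+o_P(1),\qquad
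\Gamma=\frac1T\int_0^1\zeta^\top\nabla\phi\Bigl(p-\frac{\tau\zeta}{\gamma T}\Bigr)\zeta\,d\tau\ge0 .
\]
Given $\zeta$, the shift changes the law of $p$ by at most $\min\{1,|\zeta|/(\gamma\sqrt T)\}$ in total variation. Hence
\[
\E\Gamma\le\frac1T\E\tr\nabla\phi(p)+\E\Bigl[\frac{|\zeta|^2}T\min\Bigl\{1,\frac{|\zeta|}{\gamma\sqrt T}\Bigr\}\Bigr].
\]
By Gaussian integration by parts, the first term equals $\E\,p^\top\phi(p)\le C/\gamma$. Since $|\zeta|^2\le Ns_1$, the second tends to zero as $\gamma\to\infty$, uniformly in $N$, by (A1). So $\Gamma$ is negligible.

If $y_t-\epsilon\ge1$ and the error in term $t$ of \eqref{pointwise} is below one, that error equals $|\tilde y_t-y_t-\Delta s_t|$. Define $\chi=|P\xi|^2/|\xi^\perp|^2\in[0,1]$. We conclude that for every $\eta'>0$, all but a negligible fraction of the sample satisfies
\begin{equation}\label{prop}
y_t-\epsilon\ge1\quad\Longrightarrow\quad s_t\,\bigl|\chi_tN/T-\gamma\Delta\bigr|\le\eta' .
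\end{equation}
Choose $K$, independent of $\gamma$, with $\Pb(\epsilon\le K)\ge1/2$. By \eqref{nearp}, $T^{-1}\sum_t|y_t-\xi_t^\top(e+p)|\le\Lambda^2/\gamma$. So on $\{\epsilon\le K\}$ we may replace the premise of \eqref{prop} by $\xi_t^\top(e+p)\ge K+2$, losing another negligible fraction.

Suppose that $\chi$ does not concentrate about its median. Along a subsequence there are then $\eta,s_0>0$ and numbers $m_N$ such that both events
\[
\{\chi\le m_N,\ s\ge s_0\},\qquad\{\chi\ge m_N+\eta,\ s\ge s_0\}
\]
have probability bounded below; here we used Lemma~\ref{shift}(i). Both are invariant under shifts along $e$, and $|p|\le2\sqrt r$ with probability tending to one. By Chebyshev's inequality and Lemma~\ref{shift}(ii), given such a $p$, each event meets $\{\xi^\top(e+p)\ge K+2\}$ in a set of probability at least $c>0$, with $c$ independent of $\gamma$. Each intersection thus contains at least $cT/2$ scenarios, with probability tending to one. For large $\gamma$, with positive probability, the conclusion of \eqref{prop} holds for one scenario from each. This is impossible for $\eta'=s_0\eta r/4$.

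Hence $\chi-m_N\to0$ in probability for some constants $m_N\in[0,1]$. By (A1), $\E\bigl||P\xi|^2/N-m_Ns\bigr|\to0$. Taking expectations shows that $m_N-\tr P/N\to0$. This is \eqref{Q} for an arbitrary sequence of projections in $e^\perp$, and therefore uniformly over them. A symmetric contraction on $e^\perp$ is the difference of two convex combinations of projections. The row and column of $A$ along $e$ contribute $O(N^{-1/2})$ to \eqref{Q}.
\end{proof}

\subsection{Constant volatility: an equal-area rule}

When $s\to1$, the equations can be solved geometrically. Let $\bar F(y)=\Pb(L>y)$ be a continuous, strictly decreasing tail function with finite mean. For $0\le\bar r<1$ consider
\begin{equation}\label{area}
\bar F(\epsilon)-\bar F(\epsilon+\Delta)=\bar r,\qquad\int_0^1\bar F(\epsilon+\tau\Delta)\,d\tau=1-\alpha .
\end{equation}
The second equation is Maxwell's rule: on the band $[\epsilon,\epsilon+\Delta]$, the graph of $\bar F$ encloses equal areas above and below the level $1-\alpha$.

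For each $\Delta\ge0$ that equation has a unique solution $\epsilon(\Delta)$, continuous in $\Delta$. By monotonicity of $\bar F$, as $\Delta$ grows, $\epsilon(\Delta)$ decreases strictly and $\epsilon(\Delta)+\Delta$ increases strictly. Neither stays bounded, since otherwise the integral would tend to $0$ or $1$. The probability of the band thus increases strictly from $0$ to $1$, and \eqref{area} has a unique solution. Define
\[
\mathcal M_\alpha(\bar F,\bar r)=\epsilon+\frac1{1-\alpha}\int_{\epsilon+\Delta}^\infty\bar F(y)\,dy .
\]
At $\bar r=0$ this is the true ES. It decreases strictly to $-\infty$ as $\bar r\to1$.

\begin{corollary}\label{maxwell}
Assume (A1), (A2), \eqref{Q} and $s\to1$ in probability. Let $\bar F_w$ be the true tail function of the optimal portfolio. For every sequence of regularizers, on $\Omega_M$,
\[
\ES_{in}=\mathcal M_\alpha(\bar F_w,\reff)+o(1),
\]
and $(\epsilon,\Delta)$ is within $o(1)$ of the solution of \eqref{area} for $\bar F_w$ and $\reff$.
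\end{corollary}

\begin{proof}
Since $\Delta$ is bounded, Lemma~\ref{shift}(i) and (A1) allow us to replace $s$ by $1$ in \eqref{E1}--\eqref{E3}. Then $(\epsilon,\Delta)$ solves \eqref{area} exactly with right sides $\reff+o(1)$ and $1-\alpha+o(1)$. As $\epsilon$ and $\Delta$ are bounded with probability tending to one, $\reff$ stays away from $1$ by Lemma~\ref{shift}(iii).

The laws of $\xi^\top v$, over all $N$ and all portfolios with $|v|\le M$, have bounded second moments. Their closure in the Wasserstein-1 metric is therefore compact. By Lemma~\ref{shift}(i) and (iii), every law in the closure has a continuous, strictly decreasing tail. By the monotonicity above, the solution of \eqref{area} depends continuously on the law and on the two right sides. Uniform continuity on compact sets completes the proof.
\end{proof}

The construction commutes with rescaling of the loss. So two such problems with the same $\reff$, whose optimal portfolios have true losses of the same shape, have asymptotically the same $\epsilon/\sqrt{q_0}$, the same $\Delta/\sqrt{q_0}$ and the same ratio of in-sample to true ES. Their markets, regularizers and numbers of assets may all differ.

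\subsection{A range in which $q_0$ stays bounded}

The event $\Omega_M$ is automatic if the regularizer imposes a bound on $q_0$. It also holds without any such bound over a wide range of $r$.

\begin{proposition}\label{range}
Assume (A1), (A2) and \eqref{Q}. Suppose that $R$ attains its minimum on the budget plane at the minimum variance portfolio, as $R=0$ does, and that $\Pb(x^\top w>0)\ge p_0$ for every portfolio $w$. If $r<p_0-(1-\alpha)$, then $\Pb(\Omega_M)\to1$ for some $M$. For centrally symmetric returns the condition is $r<\alpha-1/2$.
\end{proposition}

\begin{proof}
Add the constraint $|v|\le M$ to $R$. By \eqref{E1}, \eqref{E2} and Lemma~\ref{count},
\[
\Pb_x(L>\epsilon)\le\reff+\beta+o(1)\le r+\beta+o(1).
\]
So $\Pb_x(0<L\le\epsilon)\ge(p_0-r-\beta)/2$ with probability tending to one. Lemma~\ref{shift}(i) then gives $\epsilon\ge c|v|$, with $c$ independent of $M$. Comparing the cost with its value at $\theta=(e,0)$ gives, with probability tending to one,
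\[
\epsilon\le\ES_{in}\le\frac1{\beta T}\sum_t|b_t|\le\frac2\beta .
\]
For $M>2/(c\beta)$ the added constraint is therefore inactive, and by convexity it can be dropped.
\end{proof}

At $\alpha=0.975$ this covers $r<0.475$ for symmetric returns. The Gaussian phase boundary of the unregularized problem lies just below $1/2$ \cite{CKM}.

\subsection{Independent fat-tailed assets under $\ell_1$}

We return to the model of \cite{PKC} and drop the Gaussian assumption. Let $\Phi$ be the standard normal distribution function and $\Psi(y)=\int_{-\infty}^y\Phi$.

\begin{corollary}\label{iid}
Let $x_i=\sigma_i\xi_i$, where $\max_i\sigma_i/\min_i\sigma_i$ is bounded and the $\xi_i$ are i.i.d.\ with a fixed standardized law satisfying (A2). Let $R$ be any $\ell_1$ regularizer, possibly zero. On $\Omega_M$,
\begin{align}
(1-n_0)r&=\Phi\Bigl(\frac{\epsilon+\Delta}{\sqrt{q_0}}\Bigr)-\Phi\Bigl(\frac\epsilon{\sqrt{q_0}}\Bigr)+o(1),\label{G1}\\
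\alpha&=\frac{\sqrt{q_0}}\Delta\Bigl[\Psi\Bigl(\frac{\epsilon+\Delta}{\sqrt{q_0}}\Bigr)-\Psi\Bigl(\frac\epsilon{\sqrt{q_0}}\Bigr)\Bigr]+o(1),\label{G2}
\end{align}
where \eqref{G2} is read as a limit at $\Delta=0$, and
\[
\ES_{in}/\sqrt{q_0}=\mathcal M_\alpha\bigl(1-\Phi,\,(1-n_0)r\bigr)+o(1).
\]
Under the ban on short selling, $q_0$ is tight for every $r$, so these relations hold without restriction to $\Omega_M$.
\end{corollary}

\begin{proof}
As in the example of Section~2, (A1) and \eqref{Q} hold and $s\to1$. By Corollary~\ref{maxwell}, Lemma~\ref{count} and Lindeberg's central limit theorem, it suffices to show that $\max_j|v_j|\to0$ in probability. By Proposition~\ref{stable} we may show this for the probed solution $v'$ at fixed $\delta$. The components $e_j$ of $e$ are positive and of order $N^{-1/2}$.

Suppose that $|v'_j|\ge\eta$. Form $\hat\theta$ from $\theta'$ by setting weight $j$ to zero and distributing it over the other assets in the proportions $e_i^2/(1-e_j^2)$. This does not increase $R$, because the penalty on each weight is subadditive and positively homogeneous. Apart from coordinate $j$, the vector $v'$ moves by $O(N^{-1/2})$. So $|\hat v|^2\le|v'|^2-\eta^2/2$ for large $N$, and $\hat\theta\in\K$.

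Let $\bar\theta$ and $\bar u$ be the solution and multipliers of the probed problem under the extra constraint $v_j=0$. They do not depend on the returns of asset $j$. Put $\mathcal L(\theta)=\sum_t\bar u_ta_t^\top\theta+\mathcal R(\theta)+\Pi(\theta)$. This function lies below the probed cost, equals it at $\bar\theta$, and is minimized on $\{v_j=0\}$ by $\bar\theta$. Hence $\mathcal L(\theta')\le\mathcal L(\bar\theta)\le\mathcal L(\hat\theta)$, which gives
\[
\frac{\delta T\eta^2}4\le2M\Bigl|\sum_t\bar u_t\xi_{tj}\Bigr|+2M\kappa|g_j|+(\Lambda T+\kappa|g|)\,O(N^{-1/2}).
\]
The last two terms are $o_P(T)$, uniformly in $j$. Split $\xi_{tj}$ into a bounded centered part and a centered part of arbitrarily small variance. The inequalities of Hoeffding and Chebyshev, applied conditionally on $\bar u$, give $\Pb(|\sum_t\bar u_t\xi_{tj}|\ge cT)=o(1/T)$ for every $c>0$, uniformly in $j$. A union bound over $j$ proves the claim.

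For the last statement, the ban on short selling implies $\|v\|_1\le C\sqrt N$. Let $Y=T^{-1/2}\sum_t\pm\xi_t$, with independent random signs. For feasible $v$ with $|v|\le M$,
\[
|Y^\top v|\le C\sqrt{MN}+M\Bigl(\sum_iY_i^2\,\mathbf 1\{Y_i^2>M\}\Bigr)^{1/2}.
\]
The $Y_i^2$ are uniformly integrable, so $\E\sup_v|Y^\top v|/\sqrt T=o(M)$ as $M\to\infty$, uniformly in $N$. By symmetrization and contraction, the sample means of $\xi_t^\top v$ and $(\xi_t^\top v)_+$ deviate from their expectations by a supremum whose mean is $o(M)$.

By Lemma~\ref{shift}(i), $\E(\xi^\top v)_+\ge c|v|$. The sample ES of any losses $y_t$ with mean $\bar y$ is at least $\bar y+\alpha T^{-1}\sum_t(y_t-\bar y)_+$, because this is a weighted mean of the $y_t$ with weights in $[0,1/(\beta T)]$. So for large $M$, with probability close to one, every feasible $v$ with $|v|=M$ has sample ES above $2/\beta$, and hence above that of $e$. By convexity the optimum has $|v|<M$.
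\end{proof}

Equations \eqref{G1} and \eqref{G2} are the two stationarity conditions of \cite{PKC} that fix $\epsilon/\sqrt{q_0}$ and $\Delta/\sqrt{q_0}$. They are the unregularized equations with $r$ replaced by $(1-n_0)r$. In particular, the in-sample ES changes sign at a value of $(1-n_0)r$ that depends only on $\alpha$.

\section{Discussion}

The mapping comes from two separate facts. First, the optimizer responds to each scenario linearly, with one susceptibility multiplied by the squared volatility of that scenario. A whole band of losses is therefore pinned exactly at the in-sample VaR. Second, in a linear program each surviving asset pins one scenario. Neither fact depends on the shape of the loss distribution or on which assets survive, so selecting the survivors from the data causes no further distortion.

The two theorems also show which departures from the Gaussian model matter. Within our assumptions, fat tails, skewness, static correlations, non-Gaussian factors and a market-wide random volatility all preserve the relation \eqref{pointwise}. Two large sectors with independently fluctuating volatilities violate \eqref{Q}, as one sees by taking $A$ to be the projection on one of them. By Theorem~\ref{converse}, some convex regularizer then breaks \eqref{pointwise}. The converse concerns this scenario-by-scenario relation; we have not shown that the averaged equations \eqref{E1}--\eqref{E3} alone imply \eqref{Q}.

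For applications, Theorem~\ref{main} shows that the leave-one-out losses recover the true loss distribution of the optimized portfolio, although the problem may have no curvature. In the setting of Corollary~\ref{iid} no refitting is needed, since the number of assets held determines the ratio of in-sample to true ES.

Our results give no rate of convergence, and they do not cover serial dependence or regimes in which $q_0$ diverges. Nor do they compute $q_0$ and $n_0$ from the market and the regularizer. They determine what these quantities, together with the shape of the true loss, imply for the risk seen in the sample.

\end{document}
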